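# Selecting k representative association rules: a tight trade-off between time and accuracy under the randomized Satisfiability Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Davis, Schwarz and Terzi proposed to summarize a large collection of association rules by a subset that makes as many true-positive predictions as possible within a budget on false positives. When one applicable rule suffices for a prediction, their problem is NP-hard, and they solved it with a heuristic.

In this paper we determine, up to factors $k^{o(1)}$, what can be guaranteed against the best subset of $k$ rules. Allow an algorithm to exceed the budget by a factor $k^a$, to lose a factor $O(k^b)$ of the true positives, and to take time $|I|^{O(k^\tau)}$ on input $I$. A greedy algorithm achieves this whenever $a+b+\tau\ge1$. We prove that no algorithm achieves it when $a+b+\tau<1$, unless 3SAT with $N$ clauses has a randomized algorithm with running time $2^{O(N^{1-\delta})}$ for some $\delta>0$. The lower bound survives an extra factor $2^{\mathrm{poly}(k)}$ in the running time and holds for collections mined with a support threshold. Under the same hypothesis we obtain the threshold for Red-Blue Set Cover with $k$ blue elements. The main tool is a proof system of nearly linear length that stays sound when every position may hold polynomially many symbols.

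## 1 Introduction

Rule-mining algorithms often return far more rules than an analyst can read. Davis, Schwarz and Terzi [9] suggested keeping a subset that predicts a given consequent well on the original transactions. They considered two ways of combining the selected rules. If the rules are averaged, the best subset can be found in polynomial time. If the consequent is predicted as soon as one selected rule applies, the problem is NP-hard. For this second case they gave a greedy heuristic, which in one experiment reduced 8615 rules to 8.

The purpose of such a selection is to obtain few rules. We therefore ask the following question. Suppose that $k$ rules of a very large collection make many correct predictions and at most $B$ false ones. How close can an algorithm come to them, and at what cost?

There are three obvious compromises. We can search over groups of rules, exceed the budget, or give up true positives. As an example, let $k=1000$. We may try all groups of 10 rules, take the best group that respects the budget, and repeat this 10 times. The result has at most $10B$ false positives and about a tenth, or more, of the optimal number of true positives. The three factors of 10 multiply to $k$. We show that, asymptotically and under a hypothesis on 3SAT, this product cannot be reduced to $k^{1-\varepsilon}$.

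**1.1 The problem** We measure an algorithm by the exponent $d$ in its running time $|I|^{O(d)}$, the factor $\alpha$ by which it exceeds the budget, and the factor $\beta$ that it loses in true positives. We let each of these be a fixed power of $k$. Under the randomized Satisfiability Hypothesis, the boundary between possible and impossible is
$$d\cdot\alpha\cdot\beta=k .$$
In particular, under this hypothesis no polynomial-time method guarantees $\alpha\beta\le k^{1-\varepsilon}$, and any fixed $\alpha$ and $\beta$ require time $|I|^{k^{1-o(1)}}$. These are worst-case statements, and the hard collections are superpolynomially large in $k$.

The algorithm is elementary, and our contribution is the lower bound. It requires a reduction in which the gap grows to any polynomial while the proof being checked stays of nearly linear length. Theorem 5.1 provides this.

**1.2 Roadmap** Section 2 contains the notation and the results that we cite. Section 3 defines the problem and states our results. We give the algorithm in Section 4 and prove the lower bounds in Section 5. Section 6 discusses related work, and Section 7 concludes.

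## 2 Preliminaries

A database $T$ is a multiset of $n$ transactions, each of which is a set of items. We fix a consequent $Y$. A transaction is *positive* if it contains $Y$ and *negative* otherwise. A rule $X\to Y$, with $X$ nonempty and disjoint from $Y$, *applies* to the transactions that contain $X$. Its *support* is the number of positive transactions to which it applies. Its *confidence* is the fraction of positives among all transactions to which it applies. We write $\mathcal R_y$ for a collection of $m$ rules with consequent $Y$. Logarithms are in base 2.

We use the 1-rule aggregation function $\mathcal A_1$ of [9] throughout.

**Definition 2.1.** For $S\subseteq\mathcal R_y$, the *true positives* $\mathrm{TP}_1(S)$ are the positive transactions to which some rule of $S$ applies. The *false positives* $\mathrm{FP}_1(S)$ are the negative transactions to which some rule of $S$ applies.

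**Example 2.1.** Take $k$ rules, each with one true positive of its own and $B>0$ false positives. If all of them err on the same transactions, then all $k$ fit in a budget of $B$. If they err on disjoint transactions, only one fits. The statistics of single rules do not distinguish the two cases.

**2.1 The hardness assumption** Our assumption is the randomized form of a hypothesis of Stearns and Hunt [24].

**Hypothesis 2.1 (randomized Satisfiability Hypothesis).** For no $\delta>0$ is there a bounded-error randomized algorithm that decides satisfiability of 3-CNF formulas with $N$ clauses in time $2^{O(N^{1-\delta})}$.

The stronger Exponential Time Hypothesis (ETH) has recently been refuted, and the Satisfiability Hypothesis has been put forward in its place [20]. We use neither ETH nor Gap-ETH.

**2.2 Two known theorems** In a *two-prover game*, a verifier draws a pair of questions and sends one to each of two provers who cannot communicate. It accepts or rejects according to the questions and the answers. The *value* is the largest acceptance probability that the provers can achieve. Private randomness does not increase it. In the *$Q$-fold repetition*, $Q$ independent pairs of questions are sent at once, and all $Q$ pairs of answers must be accepted.

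**Theorem 2.1 (Dinur [10], building on [3]).** There are a constant $\eta>0$ and a polynomial-time algorithm that maps a 3-CNF formula $\varphi$ with $N$ clauses to a 3-CNF formula $\psi$ with $N\log^{O(1)}N$ clauses, with the following properties. If $\varphi$ is satisfiable, so is $\psi$. Otherwise every assignment violates at least an $\eta$ fraction of the clauses of $\psi$.

**Theorem 2.2 (Raz [23]).** If a game has value at most $1-\eta'$, where $\eta'>0$, then its $Q$-fold repetition has value at most $2^{-\kappa Q}$. Here $\kappa>0$ depends only on $\eta'$ and the number of possible answers.

## 3 Problem definitions

We add a size parameter to the $\mathcal A_1$-Rule Selection problem of [9].

**Problem 3.1. [$k$-Rule Selection]** An instance $I$ consists of $T$, $\mathcal R_y$, a budget $B$ and an integer $k\ge1$ written in unary. Find $S\subseteq\mathcal R_y$ with $|S|\le k$ and $|\mathrm{FP}_1(S)|\le B$ that maximizes $|\mathrm{TP}_1(S)|$. We denote the maximum by $\mathrm{OPT}_k$.

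**Definition 3.1.** An *$(\alpha,\beta)$-approximation algorithm* returns a set $S\subseteq\mathcal R_y$, of any size, with
$$|\mathrm{FP}_1(S)|\le\alpha B\qquad\text{and}\qquad|\mathrm{TP}_1(S)|\ge\mathrm{OPT}_k/\beta .$$
A randomized algorithm must do so with probability at least $2/3$.

The optimum of the original problem is $\mathrm{OPT}=\max_k\mathrm{OPT}_k$. Our lower bounds therefore also apply to algorithms that compete with $\mathrm{OPT}$.

**Theorem 3.1.** Fix rational numbers $a,b,\tau\in[0,1]$.

1. If $a+b+\tau\ge1$, there is a deterministic $(k^a,4k^b)$-approximation algorithm that runs in time $|I|^{O(k^\tau)}$ and returns at most $2k$ rules.
2. If $a+b+\tau<1$ and Hypothesis 2.1 holds, then for no constant $C$ is there a randomized $(k^a,O(k^b))$-approximation algorithm with running time $2^{k^C}|I|^{O(k^\tau)}$. For every fixed $h>0$, time $|I|^{O(k^\tau)}$ is ruled out even on instances with $|I|\le2^{k^h}$.

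Part 2 holds even when $\mathcal R_y$ consists of all rules with consequent $Y$ that reach a given support threshold, and all of them have confidence at least $1-1/k$.

The NP-hardness proof in [9] starts from Red-Blue Set Cover [5]. In that problem we are given sets of red and blue elements. We must choose sets that cover all blue elements and as few red elements as possible.

**Corollary 3.1.** Fix rational $a,\tau\in[0,1]$, and consider Red-Blue Set Cover with $k$ blue elements. If $a+\tau\ge1$, ratio $O(k^a)$ can be achieved in time $|I|^{O(k^\tau)}$. If $a+\tau<1$ and Hypothesis 2.1 holds, it cannot be achieved in randomized time $2^{k^C}|I|^{O(k^\tau)}$ for any constant $C$.

We can also measure time by the budget. The original problem is solved exactly in time $(n+1)^B|I|^{O(1)}$ by trying every set of at most $B$ negative transactions and taking all rules that err only within it. Even very weak approximations need almost this dependence on $B$ in the exponent.

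**Corollary 3.2.** Assume Hypothesis 2.1, and fix $C\ge1$ and $\delta>0$. No randomized algorithm with running time $2^{B^{1-\delta}}|I|^{O(1)}$ guarantees, for all $B\ge2$, at most $B^C$ false positives and at least $\mathrm{OPT}/B^C$ true positives.

## 4 An algorithm for the $k$-Rule Selection problem

The algorithm is the usual greedy algorithm for maximum coverage [22], applied to groups of rules.

**Algorithm 1** The Greedy_Group algorithm.

**Input:** An instance $I$ and integers $1\le d\le k$ and $\rho\ge1$.
**Output:** A set $S\subseteq\mathcal R_y$.

1. Set $S=\emptyset$.
2. Repeat $\rho$ times: among all $G\subseteq\mathcal R_y$ with $|G|\le d$ and $|\mathrm{FP}_1(G)|\le B$, find one that maximizes $|\mathrm{TP}_1(S\cup G)|$, and add it to $S$.
3. Return $S$.

**Proposition 4.1.** Greedy_Group returns at most $\rho d$ rules, with at most $\rho B$ false positives and at least $(1-e^{-\rho d/k})\,\mathrm{OPT}_k$ true positives.

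*Proof.* The first two bounds are immediate. Let $S^*$ be an optimal solution, and note that all its subsets respect the budget. A random subset of $\min\{d,|S^*|\}$ rules of $S^*$ contains each rule of $S^*$ with probability at least $d/k$. In expectation it therefore adds at least $(d/k)(\mathrm{OPT}_k-|\mathrm{TP}_1(S)|)$ true positives to $S$, and the chosen group adds no fewer. After $\rho$ rounds the shortfall is at most $(1-d/k)^\rho\,\mathrm{OPT}_k$. ∎

**Running time:** Each round examines at most $(m+1)^d$ groups. The total time is $\rho(m+1)^d|I|^{O(1)}$.

For part 1 of Theorem 3.1, take $d=\lceil k^\tau\rceil$ and $\rho=\min\{\lfloor k^a\rfloor,\lceil k/d\rceil\}$. Then $k^{-b}/2\le\rho d/k\le2$. The claim follows because $1-e^{-x}$ is increasing and is at least $x/2$ on $[0,1]$.

For the algorithm in Corollary 3.1, split the blue elements into $\lceil k/d\rceil$ blocks of size at most $d$. Cover each block optimally by trying all choices of at most $d$ sets. No block costs more than the overall optimum, so the union has ratio at most $\lceil k/d\rceil=O(k^a)$.

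## 5 Lower bounds

We encode a satisfying assignment as a proof, and we let the negative transactions be the pairs (position, symbol). A correct proof uses one pair per position, and this sets the budget. An algorithm that exceeds the budget can in effect write a list of symbols at every position. We need a proof system that remains sound against long lists.

The repeated game of Theorem 2.2 is sound against long lists of answers, but it has far too many questions to give each one a position. We therefore read its answers off curves in a short encoding. Section 5.1 shows that short lists at the points of a curve leave only few possible answers. Section 5.2 builds the proof system, Section 5.3 turns it into a database, and Section 5.4 chooses the parameters.

**5.1 Polynomials with few derivative patterns** The next lemma is a crude list-recovery bound for multiplicity codes. Its method is that of [16, 17].

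**Lemma 5.1.** Let $s,D\ge1$, let $q>sD$ be prime, and let $E\subseteq\mathbb F_q^s$ have fewer than $2^s$ elements. At most $sq^s$ univariate polynomials $g$ over $\mathbb F_q$ of degree at most $D$ satisfy
$$\bigl(g(w),g'(w),\dots,g^{(s-1)}(w)\bigr)\in E\qquad\text{for all }w\in\mathbb F_q .$$

*Proof.* A multilinear polynomial in $s$ variables has $2^s>|E|$ coefficients. Hence some nonzero multilinear $A(U_0,\dots,U_{s-1})$ vanishes on $E$. Write $A[g]=A(g,g',\dots,g^{(s-1)})$. For each $g$ as in the statement, $A[g]$ has degree at most $sD<q$ and vanishes on $\mathbb F_q$. It is therefore the zero polynomial.

We show by induction on $j\le s$ that, for any nonzero multilinear $A$ in $U_0,\dots,U_{j-1}$, the equation $A[g]=0$ has at most $jq^j$ solutions of degree at most $D$. For $j=0$, $A$ is a nonzero constant and there are none.

For $j\ge1$ write $A=U_{j-1}A_1+A_0$, where $A_0$ and $A_1$ involve only $U_0,\dots,U_{j-2}$. If $A_1=0$, the induction hypothesis applies to $A$. Otherwise it shows that at most $(j-1)q^{j-1}$ solutions have $A_1[g]=0$.

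For any other solution, $A_1[g]$ is nonzero and has degree less than $q$. So $A_1[g](w)\ne0$ for some $w\in\mathbb F_q$. Differentiating the identity $A[g]=0$ a total of $i\ge0$ times gives
$$A_1[g]\cdot g^{(j-1+i)}=R_i\bigl(g,\dots,g^{(j-2+i)}\bigr),$$
where the polynomial $R_i$ depends only on $A$ and $i$. Thus $w$ and the $j-1$ values $g(w),\dots,g^{(j-2)}(w)$ determine all derivatives of $g$ at $w$, one after another. Since $q$ is a prime larger than $D$, Taylor's formula then determines $g$. There are at most $q^j$ such solutions, and $q^j+(j-1)q^{j-1}\le jq^j$. ∎

**5.2 Short proofs that are sound against long lists**

**Definition 5.1.** Let $P$ be a set of positions and $\Sigma$ an alphabet. A *test* is a family of subsets of $P\times\Sigma$, called its *views*. A set $\Lambda\subseteq P\times\Sigma$ *passes* the test if it contains at least one view.

The following theorem is unconditional.

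**Theorem 5.1.** Fix $\varepsilon\in(0,1/2)$ and $c\ge1$. For every 3-CNF formula $\varphi$ with $N$ clauses, where $N$ is sufficiently large, there are $P$, $\Sigma$ and a distribution over tests with the following properties.

- **Size.** $N\le|P|\le N\log^{O(1)}N$ and $\log|\Sigma|\le\log^{O(1)}N$. Every test has at most $2^{N^\varepsilon}$ views. In time $2^{O(N^\varepsilon)}$ one can compute $P$ and $\Sigma$, draw a test and list its views.
- **Completeness.** If $\varphi$ is satisfiable, some $\Lambda^*$ with $|\Lambda^*|=|P|$ passes every test.
- **Soundness.** If $\varphi$ is unsatisfiable, every $\Lambda$ with $|\Lambda|\le N^c$ passes a random test with probability at most $1/2$.

*Proof.* **The game.** Let $\psi$ be the formula of Theorem 2.1. By repeating literals, assume that each clause has exactly three. Let $N'=N\log^{O(1)}N$, with $N'\ge N$, bound the number of its variables.

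The verifier picks a random clause and one of its three places at random. The first prover receives the clause and answers with three bits. The second receives the variable in the chosen place and answers with one bit. The verifier accepts if the three bits satisfy the clause and the two answers agree in the chosen place.

A strategy of the second prover is an assignment. On a clause that this assignment violates, the verifier rejects with probability at least $1/3$. So if $\varphi$ is unsatisfiable, the value is at most $1-\eta/3$.

We use the $Q$-fold repetition with $Q=\lceil\log^3N\rceil$. For unsatisfiable $\varphi$ its value is at most $2^{-\kappa Q}$, where $\kappa>0$ is an absolute constant. A question $\xi$ to either prover asks for the values of a sequence of $j_\xi\le3Q$ variables.

**Positions and symbols.** Fix an integer $u>1/\varepsilon$ and set
$$H=\lceil (N')^{1/u}\rceil,\qquad D=3QuH,\qquad s=\lceil(c+1)\log N\rceil+1 .$$
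Choose a prime $q$ with $sD<q\le2sD$. Then $q\le N^{1/u}\log^{O(1)}N\le N$ for large $N$.

Let $P=\mathbb F_q^u$, and identify the variables of $\psi$ with distinct points of $\{0,\dots,H-1\}^u\subseteq P$. Let $\Sigma$ be the set of polynomials over $\mathbb F_q$ in $u$ variables of total degree less than $s$. We have $|P|=q^u$ and $\log|\Sigma|\le s^u\log q$, which gives the stated bounds.

**Traces and tests.** For a question $\xi$, interpolate a curve $\gamma_\xi:\mathbb F_q\to P$ whose coordinates have degree less than $j_\xi$, so that $\gamma_\xi(i)$ is the $i$-th requested variable for $i=1,\dots,j_\xi$.

A *trace* of $\xi$ is a family of symbols $(\sigma_w)_{w\in\mathbb F_q}$ for which some univariate polynomial $g$ of degree at most $D$ satisfies
$$g(w+z)\equiv\sigma_w\bigl(\gamma_\xi(w+z)-\gamma_\xi(w)\bigr)\pmod{z^s}\qquad\text{for all }w\in\mathbb F_q. \tag{5.1}$$
Here $z$ is a formal variable. The polynomial $g$ is unique, because $g(w)=\sigma_w(0)$ for all $w$ and $D<q$. The *answer* of the trace is $(g(1),\dots,g(j_\xi))$. Its *elements* are the pairs $(\gamma_\xi(w),\sigma_w)\in P\times\Sigma$.

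To draw a test, draw a pair of questions $(\xi,\xi')$ of the repeated game. Consider each pair consisting of a trace of $\xi$ and a trace of $\xi'$ whose answers are Boolean and are accepted by the verifier. The elements of the two traces together form a view.

The number of candidate pairs is $|\Sigma|^{2q}$, which is at most $2^{N^\varepsilon}$ for large $N$ because $1/u<\varepsilon$. Each candidate can be checked in polynomial time by interpolation.

**Completeness.** Take a satisfying assignment of $\psi$. Extend it to a polynomial $f$ on $P$ of degree less than $H$ in each variable. For $p\in P$, let $f_p\in\Sigma$ consist of the terms of degree less than $s$ of the polynomial $Z\mapsto f(p+Z)$. Put
$$\Lambda^*=\{(p,f_p):p\in P\}.$$
For any question $\xi$, the polynomial $g=f\circ\gamma_\xi$ has degree at most $D$. Every coordinate of $\gamma_\xi(w+z)-\gamma_\xi(w)$ is divisible by $z$. The discarded terms of $f$ therefore vanish modulo $z^s$, and (5.1) holds with $\sigma_w=f_{\gamma_\xi(w)}$.

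The elements of this trace lie in $\Lambda^*$, and its answer is given by the satisfying assignment. The verifier accepts every pair of such answers, so $\Lambda^*$ passes every test.

**Soundness.** Let $|\Lambda|\le N^c$. For a question $\xi$, let $\mathrm{Ans}(\xi)$ be the set of Boolean answers of those traces of $\xi$ whose elements all lie in $\Lambda$.

Fix $\xi$. By (5.1), the vector $(g(w),\dots,g^{(s-1)}(w))$ is determined by $w$ and $\sigma_w$. Over all these traces, the pair $(w,\sigma_w)$ takes at most $q|\Lambda|\le N^{c+1}<2^s$ values. Lemma 5.1 now gives
$$|\mathrm{Ans}(\xi)|\le K:=sq^s=2^{O(\log^2N)} .$$

Let each prover reply to its question $\xi$ with a uniformly random member of $\mathrm{Ans}(\xi)$, or arbitrarily if this set is empty. If $\Lambda$ passes the test of $(\xi,\xi')$, then $\mathrm{Ans}(\xi)\times\mathrm{Ans}(\xi')$ contains an accepted pair. The provers choose that pair with probability at least $K^{-2}$. Hence, for unsatisfiable $\varphi$ and large $N$,
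$$\Pr[\Lambda\text{ passes}]\le K^2\,2^{-\kappa Q}\le2^{O(\log^2N)-\kappa\log^3N}\le\tfrac12 .\qquad∎$$

The proof never recovers a global polynomial from $\Lambda$, so it needs no low-degree test. The encoding serves only to limit the number of answers to each question. Longer lists are paid for with more derivatives and more repetitions, and both affect $|P|$ only through polylogarithmic factors.

**5.3 From tests to rules**

**Proposition 5.1.** Fix $\varepsilon\in(0,1/2)$ and $c\ge1$. Let $\varphi$ have $N$ clauses, with $N$ sufficiently large. Let $k,F\le N^c$ and $M\ge2\log k$ be positive integers. In randomized time $2^{O(MN^\varepsilon)}$ one can construct a database, a collection $\mathcal R_y$ divided into $k$ groups, a budget $B$ with $N\le B\le N^{1+\varepsilon}$, and a positive integer $W$ such that the following hold.

1. If $\varphi$ is satisfiable, some choice of one rule per group has at most $B$ false positives and at least $kW$ true positives.
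2. If $\varphi$ is unsatisfiable, then with probability $1-o(1)$ every ruleset with at most $F$ false positives meets fewer than $FN^\varepsilon/M$ groups and has at most $(FN^\varepsilon/M+1)W$ true positives.
3. $\mathcal R_y$ consists of all rules with consequent $Y$ and support at least $W+1$. Each has confidence at least $1-1/k$.

*Proof.* Apply Theorem 5.1, and put $\Omega=P\times\Sigma$ and $B=|P|$. For each of the $k$ groups draw $M$ tests, all independently. The group has one rule $r$ for every way of choosing one view from each of its tests. Let $V_r\subseteq\Omega$ be the union of the chosen views. There are $m\le k2^{MN^\varepsilon}$ rules. Set $W=k(m+|\Omega|)$.

Introduce an item $y$ and, for every rule $r$, an item $x_r$. Let $Y=\{y\}$, and let $r$ be the rule $\{x_r\}\to Y$. The database contains:

- for each group, $W$ copies of the transaction consisting of $y$ and all items $x_r$ of that group;
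- for each rule $r$, the transaction $\{y,x_r\}$;
- for each $\omega\in\bigcup_rV_r$, the negative transaction $\{x_r:\omega\in V_r\}$.

Its size is polynomial in $k$, $m$ and $|\Omega|$, and hence is $2^{O(MN^\varepsilon)}$.

Each rule has support $W+1$ and at most $|\Omega|\le W/k$ false positives. A rule with consequent $Y$ and at least two items in its antecedent has support at most $W$. This proves property 3.

A ruleset $S$ that meets exactly $j$ groups satisfies
$$|\mathrm{FP}_1(S)|=\Bigl|\bigcup_{r\in S}V_r\Bigr|,\qquad|\mathrm{TP}_1(S)|=jW+|S|\le(j+1)W. \tag{5.2}$$
If $\varphi$ is satisfiable, each group contains a rule with $V_r\subseteq\Lambda^*$. This proves property 1.

Now let $\varphi$ be unsatisfiable. Say that $\Lambda\subseteq\Omega$ *serves* a group if it passes all $M$ tests of that group. A fixed $\Lambda$ of size at most $F$ serves the groups independently, each with probability at most $2^{-M}$. For $j=\lceil FN^\varepsilon/M\rceil$, it serves at least $j$ groups with probability at most
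$$(k2^{-M})^j\le2^{-Mj/2}\le2^{-FN^\varepsilon/2}.$$
Since $\log|\Omega|\le\log^{O(1)}N$, there are at most $(|\Omega|+1)^F\le2^{FN^\varepsilon/4}$ such sets $\Lambda$. With probability at least $1-2^{-N^\varepsilon/4}$, each of them serves at most $j-1<FN^\varepsilon/M$ groups.

The set $\bigcup_{r\in S}V_r$ serves every group that $S$ meets. Together with (5.2), this proves property 2. ∎

**5.4 Proofs of the lower bounds**

*Proof of Theorem 3.1, part 2.* We may take $h$ rational. For the claim involving $C$, take $h\ge C$. Define
$$\theta=\frac{1-a-b-\tau}{2}>0,\qquad\lambda=h+\tau+\theta .$$
Fix a rational $\varepsilon\in(0,1/2)$ with $5\varepsilon\lambda\le\min\{h,\theta\}$, and let $c=2+2/\lambda$. Given $\varphi$ with $N$ clauses, apply Proposition 5.1 with
$$k=\lceil N^{1/\lambda}\rceil,\qquad M=\lfloor k^h/N^{2\varepsilon}\rfloor,\qquad F=\lfloor k^aB\rfloor .$$
This is well defined, because $B=|P|$ does not depend on $k$, $M$ or $F$. We have
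$$N\le k^\lambda=O(N),\qquad N^{5\varepsilon}\le\min\{k^h,k^\theta\}.$$
For large $N$ it follows that $k,F\le N^c$ and $M\ge2\log k$. The size of the instance, and the time to construct it, are $2^{O(k^h/N^\varepsilon)}\le2^{k^h}$.

Using $B\le N^{1+\varepsilon}$ and $a+\lambda-h=1-b-\theta$, we obtain
$$\frac{FN^\varepsilon}{M}\le2k^{a-h}N^{1+4\varepsilon}\le2k^{1-b-\theta}N^{4\varepsilon}\le2k^{1-b}N^{-\varepsilon}. \tag{5.3}$$
Since $b<1$, the threshold $(FN^\varepsilon/M+1)W$ is $o(k^{1-b}W)$.

Run the supposed approximation algorithm. Accept $\varphi$ if its output has at most $F$ false positives and more true positives than this threshold. If $\varphi$ is satisfiable, then $\mathrm{OPT}_k\ge kW$. With probability at least $2/3$ the output then has at most $F$ false positives and $\Omega(k^{1-b}W)$ true positives, so we accept. If $\varphi$ is unsatisfiable, we accept with probability $o(1)$.

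The total running time is
$$2^{O(k^{h+\tau})}=2^{O(N^{1-\theta/\lambda})},$$
which contradicts Hypothesis 2.1. The claim about support and confidence is property 3 of Proposition 5.1. ∎

*Proof of the lower bound in Corollary 3.1.* Use the same construction with $b=0$, and with $a$ replaced by a rational $a'$ such that $a<a'<1-\tau$. The blue elements are the $k$ groups and the red elements are the members of $\Omega$. Rule $r$ becomes the set that consists of $V_r$ and the group of $r$. If some group is empty, reject $\varphi$.

If $\varphi$ is satisfiable, an $O(k^a)$-approximation finds a cover with at most $F=\lfloor k^{a'}B\rfloor$ red elements, for large $N$. If $\varphi$ is unsatisfiable, property 2 and (5.3) show that with probability $1-o(1)$ no such cover exists. The running time is bounded as before. ∎

*Proof of Corollary 3.2.* We may assume that $C$ is an integer and that $\delta<1/2$ is rational. Apply Proposition 5.1 with
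$$\varepsilon=\delta,\quad c=4C+2,\quad k=N^c,\quad M=\lceil2\log k\rceil,\quad F=B^C\le N^{2C}.$$
If $\varphi$ is satisfiable, the algorithm finds at least $kW/B^C\ge N^{2C+2}W$ true positives with at most $F$ false positives. Otherwise, with probability $1-o(1)$, no ruleset with at most $F$ false positives has more than $(N^{2C+1}+1)W$ true positives.

The instance has size $2^{O(N^\delta\log N)}$, and $B^{1-\delta}\le N^{1-\delta^2}$. We would thus decide 3SAT in time $2^{O(N^{1-\delta^2})}$, contrary to Hypothesis 2.1. ∎

## 6 Related work

The problem and its connection to Red-Blue Set Cover are due to Davis, Schwarz and Terzi [9]. Most work on the latter problem concerns polynomial time and measures the ratio by the size of the input. Dinur and Safra [13] derived NP-hardness within $2^{\log^{1-o(1)}|I|}$ from probabilistically checkable proofs (PCPs). We follow them in using pairs (position, symbol) as red elements. Chlamtáč, Makarychev and Vakilian [8] achieve ratio $\tilde O(m^{1/3})$, also for partial covers, and prove hardness $m^{1/4-\varepsilon}$ from an average-case conjecture. Their algorithm shows that the bound in Corollary 3.1 needs $m$ to be large compared with $k$.

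More closely related is the work on parameterized approximation. Manurangsi, Rubinstein and Schramm [19] rule out ratio $o(\sqrt k)$ for Smallest $k$-Edge Subgraph, in time $f(k)|I|^{O(1)}$, under the Strongish Planted Clique Hypothesis. That problem corresponds to rules with one true positive of their own and two false positives each. Their result allows every function $f$, whereas ours allows $2^{\mathrm{poly}(k)}$. Ours reaches ratio $k^{1-\varepsilon}$, rests on a worst-case hypothesis, and determines the exponent of the running time at every ratio. Dinur and Manurangsi [12] obtained almost linear ratios for binary constraint satisfaction from ETH and Gap-ETH. Guruswami, Lin, Ren and Zheng [14] take the optimal number $B$ of red elements as the parameter and give a fixed-parameter $O(2^B\log|I|)$-approximation. Trade-offs between time and ratio for Independent Set and Clique, stated under ETH and Gap-ETH, appear in [6, 7].

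Soundness against lists of constant size is the subject of the "baby" PCP theorems [2, 15]. Any PCP with small error and few queries is sound against longer lists. However, the nearly linear construction of Moshkovitz and Raz [21] grows polynomially with the inverse of the error, and so with the list size. The construction of Dinur, Harsha and Kindler [11] has polynomial length. A polynomial overhead of either kind would lose the threshold $a+b+\tau=1$. We know of no earlier construction with the parameters of Theorem 5.1. We pay for them with tests that read $N^{\Theta(\varepsilon)}$ positions.

The ingredients of our construction are known. Reading many positions along one curve goes back to the proof of the PCP theorem [1]. Encoding a polynomial together with its derivatives gives the multiplicity codes of [18]. Kopparty [17] list-decoded these codes by solving a differential equation. Kalev and Ta-Shma [16] treated lists that are exponentially long in the number of derivatives, with much sharper bounds than Lemma 5.1. The random grouping in Proposition 5.1 follows Zuckerman [25], and its analysis is the counting argument of Occam's razor [4].

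## 7 Conclusions

Under the randomized Satisfiability Hypothesis, we determined the exponents in the trade-off between running time, false positives and true positives for selecting rules with the 1-rule aggregation function. Greedy selection over groups of rules attains the best exponents everywhere on this trade-off. Polynomially better guarantees in terms of $k$ must therefore rely on properties of the data or on a small collection. A support threshold and high confidence of each rule do not suffice by themselves.

Three questions remain open. Our reduction is randomized, and we do not know how to derandomize it. We do not exclude algorithms whose running time has an arbitrary factor $f(k)$. Finally, our hard collections are defined by a support threshold, and we do not know whether the same trade-off holds when every rule of nonzero support is available.
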